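# On rounding by lottery for players with subadditive utilities

Claude

*Autonomous unpublished manuscript*

**Abstract**

Feige [STOC 2006] proved that when utility functions are subadditive, every fractional solution to the welfare maximizing linear program can be rounded so that each player keeps in expectation at least half of her fractional utility. The rounding needs no access to the utility functions. We give a short proof of this theorem, in which every item is allocated by a lottery. The analysis consists of one geometric series and one exchange of two identically distributed vectors. It gives the ratio $1/2$ itself in expected polynomial time, for all nonnegative subadditive utility functions, monotone or not.

The simplest earlier proof that we know is due to MacRury, Neogi, Pashkovich, Singla, Sundaram and Swamy [SODA 2027], whose efficient rounding has ratio $1/(2+\epsilon)$. Like both earlier proofs, ours uses a tree of independent samples. It needs no scaling of the solution, no limit of graphs, no inductive coupling and no stochastic domination.

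## 1 Introduction

Suppose that $m$ items are to be divided among $n$ players. Player $i$ has a utility function $w_i$ on sets of items, which is nonnegative and *subadditive*:

$$0\le w_i(S\cup T)\le w_i(S)+w_i(T)\qquad\text{for all } S,T.$$

An allocation is a list of disjoint sets $A_1,\dots,A_n$, which need not cover all items. Its welfare is $\sum_i w_i(A_i)$.

The standard relaxation, studied by Dobzinski, Nisan and Schapira [4], is the *welfare maximizing LP*, also called the configuration LP. It has a variable $x_{i,S}\ge 0$ for each player $i$ and set $S$. Its objective is $w(LP)=\sum_{i,S}x_{i,S}w_i(S)$, and it has two kinds of constraints.

- Each item $j$ is used at most once: $\sum_i\sum_{S\ni j}x_{i,S}\le 1$.
- Each player $i$ gets at most one set: $\sum_S x_{i,S}\le 1$.

The main theorem of Feige [5] says that any feasible solution can be rounded to an allocation of expected welfare at least $w(LP)/2$. The guarantee holds for each player separately. The rounding runs in expected polynomial time, and it is *oblivious*, meaning that it sees $x$ but not the utility functions. The integrality gap in [5] shows that no larger constant is possible.

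Feige's proof uses an auxiliary graph whose girth tends to infinity. MacRury et al. [7] recently simplified it substantially, replacing the graph by a recursive procedure that assigns scores to items. Their rounding has ratio $1/(2+\epsilon)$, with expected running time polynomial in the input size and $1/\epsilon$.

This paper gives a simpler proof, described in Section 3. It yields the whole theorem: the ratio is $1/2$, the guarantee is per player, the rounding is oblivious, and the expected running time is polynomial. As usual, $x$ is given as a list of its nonzero entries, which are rational.

The proof rests on an exact symmetry. Each player draws a tentative set from the LP solution, and *the part of this set that she receives has the same distribution as the part that she does not receive*. By subadditivity, the two parts together are worth at least as much as the whole set. Monotonicity of the utility functions, which is assumed in [5, 7], plays no role.

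## 2 Earlier rounding techniques

We recall the two earlier proofs in order to say what we take from them. No result in this section is used in our proof.

### 2.1 The guiding graph

Feige [5, Section 3.2] takes an $n$-regular graph of large girth whose edges are properly colored by the players. Each edge is labelled by a set drawn from the LP distribution of its player. The edges whose labels contain item $j$ form a subgraph, and each tree component of this subgraph is oriented away from its central vertex or central edge. A random vertex then determines the allocation: item $j$ goes to the player whose edge points at that vertex.

The sets that a player gets at the two ends of an edge cover its label, provided that the relevant components have no cycles. A branching process estimate shows that the probability of a cycle vanishes as the girth grows. For efficiency, only the relevant part of the graph is generated. The running time is bounded for a solution scaled by $1-\epsilon$, and Feige indicates that a more careful analysis, exploiting a factor of $1-1/n$, makes the scaling unnecessary.

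### 2.2 Recursive scores

Feldman, Fu, Gravin and Lucier [6] observed that a subadditive bidder secures half the value of a set by bidding an independent copy of the highest competing bids, with ties resolved in her favor. Correa and Cristi [3] combined this *mirroring* principle with a fixed point theorem. Chawla and Dang [2] combined it with the minimax theorem. Both papers concern online allocation, and their scores depend on the utility functions and are not computed efficiently in general.

MacRury et al. [7, Sections 3 and 4] obtain oblivious and efficient scores by recursion, assuming that each item is used to an extent of at most $\alpha<1$. To score a set, they draw a set for every player, score the intersections recursively, and add one to the coordinatewise maximum. Each item goes to the highest score. The analysis has four steps.

1. The recursion has small expected size (their Lemma 3.2).
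2. Restricting the scores of a set to a subset gives the distribution of the scores of that subset. This is proved by a coupling and induction on the depth (their Lemma 3.3).
3. A player's scores strictly stochastically dominate the competing scores (their Theorem 3.1).
4. Hence her final set contains one of two identically distributed sets that cover her tentative set. Monotonicity and subadditivity complete the proof.

They also consider a version in which each player mirrors only the *other* players. For that version they prove existence by a fixed point argument, without claiming efficiency.

## 3 A simpler rounding technique

We begin with an overview. Each player holds a number of lottery tickets for every item of her tentative set, and for every item one more ticket belongs to nobody. We arrange that on her tentative set, her vector of ticket counts is an independent copy of the vector counting all other tickets. Winning and losing are then interchangeable.

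Most of the ingredients are known. The words below are the vertices of Feige's guiding graph with infinite girth, and they carry his labels. Proposition 2 carries out his remark about the factor $1-1/n$. Exchanging two independent copies is the mirroring principle of [6, 7]. Lotteries with random weights appear in [5, Section A.6] for fractionally subadditive utilities, and spreading mass evenly over a finite cluster is a standard device in percolation theory (see [1]). Our contribution is to replace orientations and highest scores by a uniform choice from the cluster, together with the short analysis that this permits.

### 3.1 The lottery

Let $D_i$ be the distribution that gives probability $x_{i,S}$ to each nonempty set $S$, and the remaining probability to the empty set. A *word* is a finite sequence of players in which adjacent players are different. The empty sequence is also a word.

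1. **Labels.** For every nonempty word $u$ independently, draw a set $S_u$ from $D_k$, where $k$ is the last letter of $u$. The label $S_i$ of the one-letter word $i$ is the *tentative set* of player $i$.

2. **Tickets.** A word $u$ is a *ticket* for item $j$ if $j\in S_v$ for every nonempty prefix $v$ of $u$, including $u$ itself. In particular, the empty word is a ticket for every item.

3. **Allocation.** For every item independently, choose one of its tickets uniformly at random, and give the item to the player who is its first letter. If the empty word is chosen, the item is not allocated. Let $A_i$ be the set that player $i$ receives.

For example, suppose that the tickets for an item are the empty word, $1$, $3$, $31$ and $32$. Then player 1 gets the item with probability $1/5$, and player 3 gets it with probability $3/5$.

### 3.2 Analysis

**Theorem 1** *Let $x$ be any feasible solution to the welfare maximizing LP. With probability 1 the lottery is well defined and produces disjoint sets $A_1,\dots,A_n$. For every player $i$ and every nonnegative subadditive function $w_i$,*

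$$E[w_i(A_i)]\ \ge\ \frac12\sum_S x_{i,S}\,w_i(S).$$

*Hence if all utility functions are nonnegative and subadditive, the expected welfare is at least $w(LP)/2$. The lottery uses only $x$, and can be run in expected time polynomial in $n$, $m$ and the encoding length of $x$.*

We derive the theorem from two propositions. The first shows in particular that, with probability 1, every item has finitely many tickets.

**Proposition 2** *The expected number of tickets for any item $j$ is at most $2n$.*

**Proof:** Let $p_k=\sum_{S\ni j}x_{k,S}$, so that $\sum_k p_k\le 1$. By the Cauchy–Schwarz inequality, the following sum over ordered pairs satisfies

$$q:=\sum_{k\ne \ell}p_kp_\ell=\Big(\sum_k p_k\Big)^2-\sum_k p_k^2\ \le\ \Big(1-\frac1n\Big)\Big(\sum_k p_k\Big)^2\ \le\ 1-\frac1n .$$

The word $k_1\dots k_t$ is a ticket for $j$ with probability $p_{k_1}\cdots p_{k_t}$. A word of length $2r$ is a concatenation of $r$ pairs of different letters, so the words of this length contribute at most $q^r$ to the expectation. Those of length $2r+1$ contribute at most $q^r\sum_k p_k\le q^r$. The total is at most $2/(1-q)\le 2n$. $\square$

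**Proposition 3** *Fix a player $i$ and a set $S$ in the support of $D_i$. Conditioned on $S_i=S$, we have $A_i\subseteq S$, and the sets $A_i$ and $S\setminus A_i$ have the same distribution.*

**Proof:** A word that begins with $i$ can be a ticket only for items of $S$, so $A_i\subseteq S$.

Let $U$ be the set of words that do not begin with $i$, including the empty word. The remaining words are exactly the words $iu$ with $u\in U$. For $j\in S$, let $a_j$ be the number of tickets for $j$ that do not begin with $i$, and let $b_j$ be the number that do. Since $j\in S_i$,

$$\begin{aligned}
a_j&=\big|\{u\in U:\ j\in S_{v}\ \text{ for every nonempty prefix } v \text{ of } u\}\big|,\\
b_j&=\big|\{u\in U:\ j\in S_{iv}\text{ for every nonempty prefix } v \text{ of } u\}\big|.
\end{aligned}$$

Thus the vectors $a=(a_j)_{j\in S}$ and $b=(b_j)_{j\in S}$ are obtained by applying the same function to the families $(S_v)$ and $(S_{iv})$, where $v$ ranges over the nonempty words of $U$. These families are independent of each other and of $S_i$. They have the same distribution, because $v$ and $iv$ end in the same letter. So $(a,b)$ has the same distribution as $(b,a)$.

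Given the labels, each $j\in S$ goes to player $i$ independently with probability $b_j/(a_j+b_j)$. Therefore, for every $B\subseteq S$,

$$\Pr[A_i=B\mid S_i=S]=E\Bigg[\prod_{j\in B}\frac{b_j}{a_j+b_j}\prod_{j\in S\setminus B}\frac{a_j}{a_j+b_j}\Bigg].$$

Exchanging $a$ and $b$ leaves this expectation unchanged, and turns it into the expression for $\Pr[A_i=S\setminus B\mid S_i=S]$. $\square$

**Proof of Theorem 1:** Every item has at least one ticket, and by Proposition 2 it has finitely many with probability 1. So the lottery is well defined, and it gives each item to at most one player. By Proposition 3, subadditivity, and $w_i(\emptyset)\ge0$,

$$2E[w_i(A_i)]=E\big[w_i(A_i)+w_i(S_i\setminus A_i)\big]\ \ge\ E[w_i(S_i)]\ \ge\ \sum_S x_{i,S}\,w_i(S).$$

To run the lottery, draw labels only when they are needed. Let $T_u$ be the set of items for which $u$ is a ticket, so that $T_{uk}=T_u\cap S_{uk}$. Start a list with the empty word. For each listed word $u$, draw the labels of its at most $n$ one-letter extensions $uk$, and append those with $T_{uk}\neq\emptyset$. This lists exactly the words that are tickets for some item, which is all that step 3 requires.

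By Proposition 2 the list has expected length at most $2nm$, so at most $2n^2m$ labels are drawn in expectation. For each listed word we store only its first letter, its last letter and $T_u$. The expected work per label is then polynomial, and step 3 takes time linear in the size of the list for each item. $\square$

## 4 Some final remarks

1. Of the four steps listed in Section 2.2, the first corresponds to Proposition 2, and the other three are replaced by the exchange in Proposition 3. No restriction lemma is needed, because all items are read from one family of labels. No domination is needed, because adjacent letters differ, so the two vectors being compared have exactly the same distribution. No covering by auxiliary sets is needed, because a lottery has no ties. The condition on adjacent letters also makes the series in Proposition 2 converge when item constraints are tight, which is why no $\epsilon$ is lost.

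2. The empty word is the mirror image of the one-letter word $i$, simultaneously for every player $i$. This is the reason for having a ticket that belongs to nobody. When utility functions are monotone, the unallocated items can afterwards be handed out arbitrarily.

3. The lottery never uses the numerical values $x_{i,S}$ except to draw labels. Independent samples from $D_1,\dots,D_n$ are therefore enough. As in [5], the bound on the running time holds in expectation, and we do not claim the exact ratio $1/2$ in worst case polynomial time.
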